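# THE POSSIBLE LOCAL MINIMAX RATES IN IDENTIFIED FACTOR ANALYSIS MODELS

Claude

*Autonomous unpublished manuscript*

Dupačová and Wets proved consistency of constrained estimators, and asymptotic normality under conditions that include a nonsingular Hessian. We determine what lies between these conclusions in one of their examples, Gaussian factor analysis with nonnegative unique variances. At a globally identified parameter of a correctly specified model with unrestricted loadings, the local minimax rate for $\nu$ observations is $\nu^{-\alpha}$. As the model varies, $\alpha$ takes exactly the values $1/2$, $1/4$ and all rationals in $(0,1/6]$. Each occurs in a model where the maximum likelihood estimator has an error of that order with probability bounded away from zero. An explicit, well-conditioned model with $7m+3$ variables has $\alpha=2^{-m-1}$, although its Hessian has only one zero eigenvalue. At locally identified interior points of confirmatory models with $n$ free parameters, the worst value of $1/\alpha$ is exponential in $n$.

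*Key words and phrases.* Constrained estimators, factor analysis, Heywood cases, rates of convergence, singular information, Łojasiewicz exponent.

## 1. Introduction

An estimator obtained by minimizing a sample criterion is usually consistent when the limit problem has a unique solution. A rate of convergence takes more. Dupačová and Wets (1988) treat both questions in the presence of constraints. Their Theorem 3.9 gives consistency, and their Theorem 4.8 gives asymptotic normality at the rate $\nu^{-1/2}$, assuming among other things that the expected criterion has a nonsingular Hessian.

No rate can be expected for arbitrary criteria once that assumption is dropped. One might still hope for one in the classical models that motivate the theory, or hope to gain one by replacing the empirical measure with a better estimate, as their framework permits. We examine this for their Example 2.2, factor analysis with the constraints that exclude negative unique variances. No positive exponent is valid for all identified models of this kind, whatever the estimator, and we find all the exponents that occur.

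Asymptotic normality at regular points of the factor model goes back to Anderson and Rubin (1956). Singular points are studied by Drton, Sturmfels and Sullivant (2007) and Drton (2009), and Cox (2024) treats weak identification with one or two factors. Drton et al. (2025) compute learning coefficients at generic points of smaller factor models and classify the singularities of the one-factor model. For general likelihoods whose information matrix has one zero eigenvalue, Rotnitzky, Cox, Bottai and Robins (2000) obtain rates $\nu^{-1/(2L)}$, where the integer $L$ is the order of the degeneracy. Slow rates are also familiar in finite mixtures, where $1/\alpha$ grows linearly with the number of components [Heinrich and Kahn (2018)]. These works do not determine which degeneracies an identified factor model can have.

Section 2 introduces the models and an explicit example. In Section 3 we define the local minimax exponent and show that it is rational and avoids the intervals $(1/6,1/4)$ and $(1/4,1/2)$. Section 4 contains the main construction: every polynomial map whose only real zero is the origin describes the singularity of some globally identified factor model. In Section 5 we deduce that all the remaining exponents occur, that they can be exponentially small in the dimension, and that the maximum likelihood estimator is this slow at the true parameter itself.

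The closest precedent for the construction is Tunçel, Vavasis and Xu (2023). They prove that minimum rank factor analysis is NP-hard, and that variants without the sign constraints can express the solvability of any polynomial system. We use two devices found in their paper: the equations become linear in the inverse of a principal block, and an extra diagonal unknown can free an off-diagonal entry. For our purposes the construction must also preserve uniqueness and orders of vanishing, and in the main example it must have linear size.

## 2. Examples

The observations $\xi^1,\dots,\xi^\nu$ are independent with distribution $N(0,\Sigma(x^*))$ on $R^p$, and $x^*$ belongs to a parameter set $S$. The criterion is

$$f(x,\xi)=\log\det\Sigma(x)+\xi^T\Sigma(x)^{-1}\xi$$

if $x\in S$ and $\Sigma(x)$ is positive definite, and $f=+\infty$ otherwise. We write $Ef$ and $E^\nu f$ for its true and empirical means, and $x^\nu$ for any measurable minimizer of $E^\nu f$. Matrices carry the Frobenius norm. The letters $c,c'$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

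**EXAMPLE 2.1 (Unrestricted loadings).** With $k<p$ factors, the parameter is $x=(C,\psi)$, and

$$S=\{(C,\psi)\mid C\succeq0,\ \operatorname{rank}C\le k,\ \psi\in R^p_+\},\qquad \Sigma(x)=C+\operatorname{diag}\psi .$$

Here $C=\Lambda\Phi\Lambda^T$ is the covariance matrix of the common part, so rotations of the factors play no role. The point $x^*$ is *identified* if no other point of $S$ has the same covariance matrix. Heywood cases, in which some $\psi_i^*=0$, are allowed.

**EXAMPLE 2.2 (Confirmatory models).** Now $x\in R^n$ lists the free entries of $\Lambda$, $\Phi$ and $\psi$, the others being fixed, and $\Sigma(x)=\Lambda\Phi\Lambda^T+\operatorname{diag}\psi$. We consider only locally identified interior points. Thus $S$ is a closed ball about $x^*$ on which $\Phi$ is positive definite and $\psi>0$, and in which $x^*$ is the only solution of $\Sigma(x)=\Sigma(x^*)$.

**EXAMPLE 2.3 (A chain of factors).** Let $m\ge1$, and let $U_1,\dots,U_m$ be independent centered normal pairs with covariance matrix

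$$H=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

Take $2m+2$ indices $a_0,\dots,a_{m+1},d_1,\dots,d_m$. For an index $a$ and $1\le j\le m$, define the column vector

$$b_{aj}=\begin{cases}(1,-1)&\text{if }a=a_{j-1}\text{ or }a=d_j,\\(1,0)&\text{if }a=a_j,\\(0,1)&\text{if }a=a_{j+1},\\(0,0)&\text{otherwise.}\end{cases}$$

Let $\mathcal E'$ consist of the pair $\{a_0,a_1\}$ and the pairs

$$\{a_{j-1},a_{j+1}\},\quad\{d_j,a_j\},\quad\{d_j,a_{j+1}\},\qquad 1\le j\le m.$$

For $e\in\mathcal E'$ let $V_e$ be a further independent standard normal variable, and put

$$Y_a=\sum_j b_{aj}^TU_j+\sum_{e\ni a}V_e .$$

We observe the coordinates of the $U_j$, the $V_e$ and the $Y_a$, in that order, each with an independent standard normal error. This is a point of Example 2.1 with $p=7m+3$, $k=5m+1$ and all $\psi_i^*=1$.

Its covariance matrix looks harmless. The off-diagonal entries are 0, 1 or 2, and the variances are integers not exceeding 9. The largest row sums belong to the $Y_{a_j}$, where the diagonal, the $U$'s, the $V$'s and the other $Y$'s contribute at most 9, 6, 4 and 10. Hence all eigenvalues lie in $[1,29]$, for every $m$.

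## 3. Consistency: Restrictions on the rate

We work under the following assumption.

**ASSUMPTION 3.1 (Identification).** The model is that of Example 2.1 or 2.2, the matrix $\Sigma^*=\Sigma(x^*)$ is positive definite, and $x^*$ is the only point of $S$ with this covariance matrix.

The map $\Sigma$ is proper on $S$; in Example 2.1 this follows from $0\preceq C\preceq\Sigma(x)$. Put

$$M^\nu=\frac1\nu\sum_{i=1}^\nu\xi^i(\xi^i)^T,\qquad D(M,\Sigma)=\operatorname{tr}(\Sigma^{-1}M)-\log\det(\Sigma^{-1}M)-p .$$

For $\nu\ge p$, almost surely, minimizing $E^\nu f$ amounts to minimizing $D(M^\nu,\Sigma(x))$ over $S$, and the minimum is attained.

The function $D$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues of $\Sigma^{-1}M$. So for $M$ near $\Sigma^*$ it is small only when $\Sigma$ is near $M$, and

$$D(M,\Sigma)=(\tfrac12+o(1))\|M-\Sigma\|_*^2\quad\text{as }M,\Sigma\to\Sigma^*,\tag{3.1}$$

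where $\|\Delta\|_*^2=\operatorname{tr}[((\Sigma^*)^{-1}\Delta)^2]$. In particular, if $y\in S$ and both $M^\nu$ and $\Sigma(y)$ are near $\Sigma^*$, then

$$\|\Sigma(x^\nu)-\Sigma(y)\|\le c\|M^\nu-\Sigma(y)\|.\tag{3.2}$$

Taking $y=x^*$ shows that $x^\nu\to x^*$ almost surely.

As in Donoho and Liu (1991), the rate is governed by a modulus of continuity,

$$\omega(\delta)=\max\{\|x-x^*\|\mid x\in S,\ \|\Sigma(x)-\Sigma^*\|\le\delta\}.$$

This function is semialgebraic, positive for $\delta>0$, and tends to 0 with $\delta$. Any such function is asymptotic to a positive multiple of a rational power of $\delta$ [Bochnak, Coste and Roy (1998)]. We define $L$ and $\alpha$ by

$$\omega(\delta)\asymp\delta^{1/L},\qquad\alpha=1/(2L).$$

Equivalently, $L$ is the least exponent for which an inequality

$$\|\Sigma(x)-\Sigma^*\|\ge c\|x-x^*\|^L\tag{3.3}$$

holds for $x\in S$ near $x^*$. Since $\Sigma$ is locally Lipschitz, $L\ge1$. The next proposition is standard, and explains why we call $\alpha$ the *local minimax exponent* at $x^*$.

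**PROPOSITION 3.2.** *Under Assumption 3.1, let $S_\nu=\{x\in S\mid\|\Sigma(x)-\Sigma^*\|\le\nu^{-1/2}\}$, and let $P_x$ denote sampling from $N(0,\Sigma(x))$.*

(i) *The variables $\nu^\alpha\|x^\nu-x\|$ are bounded in $P_x$-probability as $\nu\to\infty$, uniformly over $x\in S_\nu$.*

(ii) *There are $c>0$ and $y_\nu\in S_\nu$ such that, for all large $\nu$ and every estimator $\hat x$,*

$$\max_{x\in\{x^*,y_\nu\}}P_x\{\|\hat x-x\|\ge c\nu^{-\alpha}\}\ge\tfrac14 .$$

PROOF. By Chebyshev's inequality and (3.2), $\Sigma(x^\nu)-\Sigma^*$ is of order $\nu^{-1/2}$ in probability, uniformly over $S_\nu$. The definition of $\omega$ then bounds both $\|x^\nu-x^*\|$ and $\|x-x^*\|$, which gives (i).

For (ii), let $y_\nu$ attain $\omega(\varepsilon\nu^{-1/2})$. The Kullback–Leibler divergence between the two sample distributions is $\nu D(\Sigma(y_\nu),\Sigma^*)/2$, which is at most $1/2$ for small $\varepsilon$. By Pinsker's inequality their total variation distance is at most $1/2$. The open balls of radius $\|y_\nu-x^*\|/2$ about the two points are disjoint, so the two probabilities of missing the correct ball sum to at least $1/2$. □

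Part (ii) applies in particular to a minimizer of the criterion integrated against any data-dependent measure $P^\nu$.

We now reduce the computation of $L$ in Example 2.1 to a problem in the unique variances. First, $C^*$ has rank exactly $k$. Indeed, some $\psi_i^*$ is positive because $\Sigma^*$ is nonsingular, and if the rank were smaller this variance could be moved into $C^*$, contradicting identification. Reorder the variables so that the leading $k\times k$ block of $C^*$ is positive definite.

For a symmetric matrix $A$ whose leading block $A_{11}$ is positive definite, let

$$F(A)=A_{21}A_{11}^{-1}A_{12}-A_{22}.$$

Such a matrix is positive semidefinite of rank $k$ exactly when $F(A)=0$. Let $J$ be the derivative of $F$ at $C^*$, and put

$$G(z)=F(C^*-\operatorname{diag}z),\qquad T=\{z\in R^p\mid z_i\ge0\text{ whenever }\psi_i^*=0\}.$$

Write $[X]$ for the $p\times p$ matrix with lower right block $X$ and zeros elsewhere. Then $F(A+[X])=F(A)-X$, so $J$ is surjective.

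**LEMMA 3.3.** *In Example 2.1, under Assumption 3.1, the following hold.*

(i) *If $x=(C,\psi)\in S$ tends to $x^*$, $z=\psi-\psi^*$ and $\Delta=\Sigma(x)-\Sigma^*$, then $G(z)=-J\Delta+o(\|\Delta\|)$.*

(ii) *For small $z\in T$ and small symmetric $\Delta$, let $A=C^*-\operatorname{diag}z+\Delta$. Then $x(z,\Delta)=(A+[F(A)],\psi^*+z)$ belongs to $S$ and has covariance matrix $\Sigma^*+\Delta+[F(A)]$. In particular, $x(z,0)$ has covariance matrix $\Sigma^*+[G(z)]$.*

(iii) *$L$ is the least exponent for which $\|G(z)\|\ge c\|z\|^L$ for all small $z\in T$.*

PROOF. In (i) we have $0=F(C)=F(C^*-\operatorname{diag}z+\Delta)$, and $F$ is continuously differentiable near $C^*$. Part (ii) follows from $F(A+[F(A)])=0$. Applying (3.3) to $x(z,0)$ gives the inequality in (iii). Conversely, suppose that inequality holds with some exponent, necessarily at least 1. Then (i) and $C-C^*=\Delta-\operatorname{diag}z$ give (3.3) with the same exponent. □

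We use the following theorem of Gwoździewicz (1999). If a real polynomial $Q$ in $n$ variables, of degree at most $d$, has an isolated zero at the origin, then near the origin

$$|Q(y)|\ge c\|y\|^{(d-1)^n+1}.\tag{3.4}$$

That paper, like Płoski (1988), also gives arithmetic restrictions on such exponents in a fixed dimension. The gaps below do not depend on the dimension.

**THEOREM 3.4.** *Suppose Assumption 3.1 holds. In Example 2.1, $L=1$, $L=2$ or $L\ge3$, and $1/\alpha\le(4p)^p$. In Example 2.2, $1/\alpha\le5^n+1$.*

PROOF. In Example 2.1, expand $G(z)=G_1z+G_2(z)+O(\|z\|^3)$, with $G_1$ linear and $G_2$ quadratic. If $L>1$, there are nonzero $z^i\to0$ in $T$ with $G(z^i)=o(\|z^i\|)$. We may assume that $z^i/\|z^i\|\to v\in T$. Then $G_1v=0$ and $G(\tau v)=O(\tau^2)$, so $L\ge2$.

If $L>2$, the sequence can be chosen with $G(z^i)=o(\|z^i\|^2)$. Then $G_1v=0$ as before, and

$$G_1(z^i/\|z^i\|^2)\to-G_2(v).$$

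The cone $G_1T$ is polyhedral and therefore closed, so $G_1v'=-G_2(v)$ for some $v'\in T$. For $\tau>0$ the point $\tau v+\tau^2v'$ lies in $T$, and $G(\tau v+\tau^2v')=O(\tau^3)$. Thus $L\ge3$.

Multiply $G(z)$ by the determinant of the leading block of $C^*-\operatorname{diag}z$. The entries become polynomials of degree at most $k+1$. Substitute $z_i=y_i^2$ if $\psi_i^*=0$, and $z_i=y_i$ otherwise. The sum of the squared entries then has degree at most $4k+4$ and an isolated zero at $y=0$. Since $\|y\|\ge\|z\|$ near 0, (3.4) gives $2L\le(4k+3)^p+1\le(4p)^p$.

In Example 2.2, apply (3.4) at $x^*$ to $\|\Sigma(x)-\Sigma^*\|^2$, which has degree at most 6. □

## 4. Models with a prescribed singularity

The construction rests on the fact that two correlated factors can square a number. Write a symmetric $2\times2$ matrix as

$$W=\begin{pmatrix}w+t+\eta&w\\w&w-t+\eta\end{pmatrix},$$

and let $\mathcal Q$ be the set of those with $W_{12}+\det W=0$. The equation of $\mathcal Q$ is

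$$w(1+2\eta)=t^2-\eta^2.\tag{4.1}$$

Thus $(t,\eta)$ are analytic coordinates on $\mathcal Q$ near 0, and on all of $\mathcal Q$ the linear equation $\eta=0$ forces $w=t^2$.

We next impose linear equations on $m$ such matrices, the $j$th having coordinates $t_j,\eta_j,w_j$. Suppose we are given $r$ indices $a$, vectors $b_{aj}\in R^2$ for $1\le j\le m$, and a set $\mathcal E$ of pairs of distinct indices. For any pair $e=\{a,a'\}$ put

$$\ell_e(W_1,\dots,W_m)=\sum_jb_{aj}^TW_jb_{a'j}.$$

Let $\mathcal E'$ be the set of pairs outside $\mathcal E$ for which $b_{aj}$ and $b_{a'j}$ are both nonzero for some $j$. Set $k=2m+|\mathcal E'|$ and $p=k+r$.

Let $K^*$ be block diagonal, with $m$ blocks $H$ and one scalar block 1 for each $e\in\mathcal E'$. Let $B$ be the $k\times r$ matrix whose column $a$ consists of $b_{a1},\dots,b_{am}$, followed by the indicators of $a\in e$ for $e\in\mathcal E'$. Define $x^*$ by

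$$C^*=\begin{pmatrix}K^*&K^*B\\B^TK^*&B^TK^*B\end{pmatrix},\qquad\psi^*=(1,\dots,1).\tag{4.2}$$

**LEMMA 4.1.** *Suppose that for each $j$ the vectors $b_{aj}$ span $R^2$, and that the equations $\ell_e=0$, $e\in\mathcal E$, have only the zero solution in $\mathcal Q^m$. Then the point (4.2) is identified in the model with $k$ factors.*

*Moreover, there are analytic coordinates $(t,\eta,\sigma)\in R^m\times R^m\times R^{p-2m}$ for $z$, centered at 0, in which the entries of $G(z)$ on and above the diagonal are the coordinates of $\sigma$, the values $\ell_e(W_1,\dots,W_m)$ for $e\in\mathcal E$, and zeros. Here $W_j\in\mathcal Q$ has coordinates $(t_j,\eta_j)$.*

PROOF. Write $z=(z',z'')\in R^k\times R^r$, $Z=\operatorname{diag}z'$ and $K=K^*-Z$. Whenever $K$ is positive definite,

$$G(z)=B^TWB+\operatorname{diag}z'',\qquad W=K^*K^{-1}K^*-K^*.\tag{4.3}$$

The matrix $W$ determines $z'$ and is block diagonal, with blocks $W_j$ and scalars $W_e$. It can also be written

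$$W=K^*K^{-1}Z=Z+ZK^{-1}Z.$$

Consider a $2\times2$ block $K_j$, and let $z_1,z_2$ be the corresponding entries of $Z$. Since $\det H=1$, the first expression gives $\det W_j=z_1z_2/\det K_j$. Since the off-diagonal entry of $K_j$ is 1, the second gives $(W_j)_{12}=-z_1z_2/\det K_j$. Hence $W_j\in\mathcal Q$. By (4.3), the off-diagonal entry of $G$ at a pair $e$ is

$$\ell_e\ \text{ if }e\in\mathcal E,\qquad\ell_e+W_e\ \text{ if }e\in\mathcal E',\qquad0\ \text{ otherwise.}\tag{4.4}$$

Now let $(C,\psi^*+z)\in S$ have covariance matrix $\Sigma^*$, so that $C=C^*-\operatorname{diag}z$. If $K$ were singular, it would have a null vector $u\ne0$ supported on a single block. Because $C\succeq0$, the vector $(u,0)$ would be a null vector of $C$, and so $B^TK^*u=0$. The spanning assumption excludes this for a $2\times2$ block. For a scalar block it is excluded because the corresponding row of $B$ is nonzero.

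Thus $K$ is positive definite and $G(z)=0$. By (4.4) all the $W_j$ vanish, and then all the $W_e$. Therefore $z'=0$, and (4.3) gives $z''=0$. This proves identification.

Finally, let $\sigma$ list the entries of $G$ at the pairs in $\mathcal E'$ and on the diagonal. We have $W=Z+O(\|z\|^2)$, so the linear parts of $t_j$ and $\eta_j$ are $(z_1-z_2)/2$ and $(z_1+z_2)/2$. By (4.3) and (4.4), the Jacobian of $z\mapsto(t,\eta,\sigma)$ at 0 is block triangular with invertible diagonal blocks. □

Let $g:R^d\to R^h$ be a polynomial map. We say that an identified point $x^*$ of Example 2.1 with $\psi^*>0$ *realizes* $g$ if there are analytic coordinates $(\theta,\zeta)\in R^d\times R^{p-d}$ for $z$, centered at 0, in which the entries of $G$ on and above the diagonal, suitably ordered, are

$$\big(\zeta,\ g(\theta)+R(z)\zeta,\ 0\big)\tag{4.5}$$

for an analytic matrix function $R$. In that case $\|G(z)\|\asymp\|\zeta\|+\|g(\theta)\|$. By Lemma 3.3, $L$ is then the least exponent for which $\|g(\theta)\|\ge c\|\theta\|^L$ near 0, that is, the Łojasiewicz exponent of $g$.

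**THEOREM 4.2 (Universality).** *Every real polynomial map $g$ with $g^{-1}(0)=\{0\}$ is realized by an identified factor model whose unique variances all equal 1.*

PROOF. Since $g(0)=0$ and $4uv=(u+v)^2-(u-v)^2$, the map $g$ can be evaluated using only linear combinations and squares. So there are linear forms $\lambda_j$, $d<j\le m$, and $\mu_i$, $1\le i\le h$, in $(t,w)\in R^{2m}$ with the following properties. The form $\lambda_j$ involves only coordinates of index less than $j$, and the recursion

$$t_j=\theta_j\ \ (j\le d),\qquad t_j=\lambda_j(t,w)\ \ (j>d),\qquad w_j=t_j^2$$

yields $\mu_i(t,w)=g_i(\theta)$. Consider the linear forms

$$2\eta_j\ \ (j\le m),\qquad t_j-\lambda_j(t,w)\ \ (j>d),\qquad\mu_i(t,w)\ \ (i\le h)\tag{4.6}$$

in $W_1,\dots,W_m$. By (4.1), their only common zero on $\mathcal Q^m$ is 0.

Give each form its own pair of indices $e=\{a,a'\}$, and let $\mathcal E$ be the set of these pairs. We choose the vectors so that the form equals $\ell_e$. For $2\eta_j$, take $b_{aj}=b_{a'j}=(1,-1)$ and zero vectors in the other blocks.

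Each of the other forms is $\sum_j\operatorname{tr}(A_jW_j)$ with $A_j$ symmetric and of trace zero. If $A_j=0$, take zero vectors in block $j$. Otherwise $A_j=uu^T-vv^T$ with $u,v$ linearly independent, and we take $b_{aj}=u+v$ and $b_{a'j}=u-v$. These two vectors span $R^2$.

Every block occurs in one of the latter forms. This is clear for $j>d$, and holds for $j\le d$ because $g$ must depend on $\theta_j$. Lemma 4.1 therefore applies.

Put $\theta=(t_1,\dots,t_d)$, and let $\zeta$ consist of $\sigma$ and the first two groups in (4.6). On $\mathcal Q$ the $w_j$ are of second order, so this change of coordinates has an invertible triangular Jacobian at 0. The analytic function $\mu(t,w)-g(\theta)$ vanishes when $\zeta=0$, and hence has the form $R(z)\zeta$. □

## 5. Asymptotics, attainable rates

A minimax bound leaves open the possibility that $x^\nu$ converges quickly at $x^*$ itself. The following lemma rules this out in our models.

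**LEMMA 5.1.** *Let $x^*$ realize $g$, with exponent $L$. Suppose there are $u\in R^h$ and $\varepsilon,c>0$ such that*

(a) *there are $\theta^\delta\to0$ with $g(\theta^\delta)=\delta u+o(\delta)$ as $\delta\downarrow0$;*

(b) *$\|g(\theta)-\delta u\|_\infty\le\varepsilon\delta$ implies $\|\theta\|\ge c\delta^{1/L}$.*

*Then for some $c'>0$,*

$$\liminf_{\nu\to\infty}P_{x^*}\{\|\psi^\nu-\psi^*\|\ge c'\nu^{-\alpha}\}>0,\tag{5.1}$$

*where $\psi^\nu$ is the vector of unique variances of $x^\nu$.*

PROOF. Take $\delta=\nu^{-1/2}$. Let $z^\delta$ have coordinates $(\theta^\delta,0)$, and put $y=x(z^\delta,0)$. By (a), $(\Sigma(y)-\Sigma^*)/\delta$ converges. The normal limit of $\sqrt\nu(M^\nu-\Sigma^*)$ is nondegenerate on the symmetric matrices. So for each fixed $\rho>0$, the probability of the event $\|M^\nu-\Sigma(y)\|\le\rho\delta$ has a positive limit.

On this event $\|\Sigma(x^\nu)-\Sigma(y)\|\le c\rho\delta$ by (3.2). Let $z^\nu=\psi^\nu-\psi^*$ have coordinates $(\theta^\nu,\zeta^\nu)$. Applying Lemma 3.3(i) to both $x^\nu$ and $y$ gives

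$$\|G(z^\nu)-G(z^\delta)\|\le c\rho\delta+o(\delta),$$

with $c$ independent of $\rho$. By (4.5), a bound of the same form holds for $\|\zeta^\nu\|$, and then for $\|g(\theta^\nu)-\delta u\|$. Choose $\rho$ small and apply (b). □

**LEMMA 5.2.** *Let $L$ be 1, 2 or a rational number at least 3. There is a polynomial map $g$ with $g^{-1}(0)=\{0\}$ and Łojasiewicz exponent $L$ that satisfies* (a) *and* (b).

PROOF. For integer $L$ take $g(\theta)=\theta^L$ and $u=1$. Otherwise write $L=2+s/q$ with integers $s>q\ge1$. Let $\theta=(\theta_0,\dots,\theta_s)$, and let $g$ have the components

$$\theta_{j-1}\theta_{j+1}-\theta_j^2\ \ (1\le j<s),\qquad\theta_s^2,\tag{5.2}$$

$$\theta_0\theta_{j+1}-\theta_1\theta_j\ \ (1\le j<s),\qquad\theta_0^3-\theta_0\theta_q,\qquad\theta_0\theta_s.\tag{5.3}$$

The quadratic forms (5.2) vanish together only on the $\theta_0$-axis. On that axis $g$ has the component $\theta_0^3$, so its only zero is 0. By homogeneity of (5.2), $\|g(\theta)\|\ge c\|\theta\|^2$ on the cone $\max_{j\ge1}|\theta_j|\ge|\theta_0|$.

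Outside this cone put $y_j=\theta_j/\theta_0$, $y=y_1$ and $\rho=\|g(\theta)\|_\infty/\theta_0^2$. Then $|y|\le1$, and (5.3) gives successively

$$|y_j-y^j|\le(j-1)\rho,\qquad|y|^s\le s\rho,\qquad|\theta_0|\le(s\rho)^{q/s}+q\rho .$$

For small $\theta$ it follows that $\rho\ge c|\theta_0|^{s/q}$. Hence $\|g(\theta)\|\ge c\|\theta\|^L$ near 0.

Let $u$ be the unit vector of the last component. Put $\theta_j^\delta=\tau^{q+j}$, where $\tau^{2q+s}=\delta$. At this point $\theta_0\theta_s=\delta$, $\theta_s^2=o(\delta)$, and all other components vanish. This proves (a). Since $\|\theta^\delta\|\asymp\delta^{1/L}$, it also shows that the exponent is exactly $L$.

For (b), let $\varepsilon=1/(8s)$ and suppose $\|g(\theta)-\delta u\|_\infty\le\varepsilon\delta$. Then $\theta_0\ne0$. Define $y_j$ and $y$ as before, but now let $\rho=\delta/\theta_0^2$. We have $|y_s-\rho|\le\varepsilon\rho$ and $y_s^2\le\varepsilon\rho$, so that $\rho\le2\varepsilon$ and $|y_s|\le1/4$.

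Also $|y_{j+1}-yy_j|\le\varepsilon\rho$. If $|y|\ge1$, this would give $|y_s|\ge1-s\varepsilon\rho>1/4$. Thus $|y|<1$, and $|y_j-y^j|\le(j-1)\varepsilon\rho$. Consequently $|y|^s\ge7\rho/8$ and

$$|\theta_0|\ge|y|^q-q\varepsilon\rho\ge\tfrac34\rho^{q/s}.$$

Substituting $\rho=\delta/\theta_0^2$ gives $|\theta_0|^L\ge c\delta$. □

**THEOREM 5.3 (The possible rates).** *As $p$, $k$ and $x^*$ range over the models of Example 2.1 that satisfy Assumption 3.1, the local minimax exponent takes exactly the values in*

$$\{\tfrac12,\tfrac14\}\cup\big(\mathbb Q\cap(0,\tfrac16]\big).$$

*Each value $\alpha$ occurs at a point with all unique variances equal to 1, at which $\nu^\alpha\|x^\nu-x^*\|$ is bounded in probability and* (5.1) *holds.*

PROOF. The exponent is rational, and Theorem 3.4 excludes all other values. The rest follows from Lemma 5.2, Theorem 4.2, Proposition 3.2 and Lemma 5.1. □

We next ask how large a model must be to have a given rate. Iterated powers are the classical source of exponentially large Łojasiewicz exponents [see Kollár (1999)]. Example 2.3 performs one squaring for every seven observed variables.

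**THEOREM 5.4 (Dependence on the dimension).**

(i) *The point $x^*$ of Example 2.3 is identified and realizes $g(\theta)=\theta^{2^m}$. Thus $\alpha=2^{-m-1}$, and* (5.1) *holds.*

(ii) *The same model contains a second identified point $x'$, with $\psi_1'=4/3$ and all $\psi_i'\ge1/2$, whose covariance matrix differs from $\Sigma^*$ in one symmetric pair of entries, by $3^{-2^m}$. If $\nu\le\frac12\,9^{2^m}$, every estimator of $\psi_1$ errs by at least $1/6$ with probability at least $1/4$ under $x^*$ or under $x'$.*

(iii) *Under Assumption 3.1, the supremum of $1/\alpha$ in Example 2.1 with $p\ge10$ variables lies between $2^{(p-3)/7}$ and $(4p)^p$. In Example 2.2 with $n\ge33$ free parameters it lies between $2^{(n-6)/27}$ and $5^n+1$.*

PROOF. (i) Example 2.3 is the point (4.2) obtained when $\mathcal E$ consists of the pairs $\{a_{j-1},d_j\}$ and $\{a_j,a_{j+1}\}$, $1\le j\le m$. The corresponding forms $\ell_e$ are

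$$2\eta_j\ \ (j\le m),\qquad w_j+t_{j+1}+\eta_{j+1}\ \ (j<m),\qquad w_m .$$

On $\mathcal Q^m$ the first two groups vanish exactly when $\eta=0$ and $t_{j+1}=-t_j^2$ for $j<m$. In that case $w_m=t_1^{2^m}$. So Lemma 4.1 applies. Take $\theta=t_1$, and let $\zeta$ consist of $\sigma$ and the first two groups.

(ii) Let $X$ be the symmetric $r\times r$ matrix with entry $3^{-2^m}$ at $\{a_m,a_{m+1}\}$ and zeros elsewhere. We find all points of $S$ with covariance matrix $\Sigma^*+[X]$. As in Lemma 4.1, they correspond to the $z$ for which $K$ is positive definite, $G(z)=X$ and all $z_i\ge-1$. The equations at the pairs in $\mathcal E$ say that

$$\eta=0,\qquad t_1=\pm\tfrac13,\qquad t_{j+1}=-t_j^2\ \ (j<m).$$

The block $W_j$ with coordinates $(t_j,0)$ comes from the entries $(t_j,\,-t_j/(1-t_j))$ of $z$, and then $K_j$ is positive definite, with determinant $1/(1-t_j)$. Each pair $e\in\mathcal E'$ involves a single block $j$, and $\ell_e=t_j$. Hence $W_e=-t_j$ and $z_e=-t_j/(1-t_j)<1$. With $t_j=0$ for $j>m$, the diagonal equations give

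$$z_{d_j}=2t_j,\qquad z_{a_0}=2t_1,\qquad z_{a_1}=t_1-t_1^2+t_2,$$

$$z_{a_j}=3t_{j-1}-t_{j-1}^2-t_j^2+t_{j+1}\qquad(2\le j\le m+1).$$

Note that $-1/9\le t_j\le0$ for $j\ge2$. If $t_1=1/3$, all coordinates of $z$ are at least $-1/2$, and the first is $1/3$. If $t_1=-1/3$, then $z_{a_2}<-1$, which violates the nonnegativity constraint. So there is exactly one such point $x'$.

Since $\Sigma^*\succeq I$, and $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$, we have $D(\Sigma(x'),\Sigma^*)\le\|X\|^2=2\cdot9^{-2^m}$. The two-point argument of Proposition 3.2 completes the proof of (ii).

(iii) The upper bounds are in Theorem 3.4. For the first lower bound take $m=\lfloor(p-3)/7\rfloor$, and reach $p$ variables by adding indices $a$ with all $b_{aj}=0$. The proof of (i) is unaffected.

For the second, take $\Lambda=\binom I\Gamma$. Let the entries in the diagonal blocks of $\Phi$ be free, with the block pattern of $K^*$. Let the entries of $\Gamma$ in row $a$ and a given block be free when column $a$ of $B$ is nonzero in that block. Let $\psi$ be free, and fix the remaining entries of $\Phi$ and $\Gamma$ at 0. The number of free parameters is

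$$(6m+1)+(14m+2)+(7m+3)=27m+6,$$

and each added index contributes one more.

Since $\Phi=C_{11}$ and $\Gamma=C_{21}C_{11}^{-1}$, this model is embedded in the unrestricted one by a locally bi-Lipschitz map. It contains the points $x(z,0)$ for small $z$, with $\Phi=K$ and $\Gamma=B^TK^*K^{-1}$. So again $L=2^m$. Take $m=\lfloor(n-6)/27\rfloor$. □

For $m=6$ there are 45 variables, the rate is $\nu^{-1/128}$, and $10^{60}$ observations do not reliably distinguish $\psi_1=1$ from $\psi_1=4/3$. In confirmatory models the worst value of $\log(1/\alpha)$ has exact order $n$. For unrestricted loadings our bounds leave its order between $p$ and $p\log p$.

Dupačová and Wets, following Lehmann, say that the rate is $1/k_\nu$ when $k_\nu\|x^\nu-x^*\|$ has a continuous limiting distribution. We finish by computing the limit when $g$ is a power. Its form is the one found by Rotnitzky et al. (2000). We give a direct proof by the tangent cone method of Chernoff (1954).

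**PROPOSITION 5.5.** *Let $x^*$ realize $g(\theta)=\theta^L$ for an integer $L\ge2$, and let $N$ be standard normal. For some $\kappa>0$, the variable $\nu^{1/(2L)}\|x^\nu-x^*\|$ converges in distribution to $\kappa|N|^{1/L}$ if $L$ is odd, and to $\kappa\max(N,0)^{1/L}$ if $L$ is even. In Lehmann's sense, the rate is $\nu^{-1/(2L)}$ in the first case, and no rate exists in the second.*

PROOF. Split $-J\Delta=(J_1\Delta,J_2\Delta,J_3\Delta)$ as in (4.5), and put $\lambda(\Delta)=J_2\Delta-R(0)J_1\Delta$. Since $J$ is surjective, $\lambda$ does not vanish identically on $\ker J_3$. For $x\in S$ tending to $x^*$ and $\Delta=\Sigma(x)-\Sigma^*$, Lemma 3.3(i) gives

$$\zeta=O(\|\Delta\|),\qquad\theta^L=\lambda(\Delta)+o(\|\Delta\|),\qquad J_3\Delta=o(\|\Delta\|).\tag{5.4}$$

Let $\mathcal C=\ker J_3$ for odd $L$, and $\mathcal C=\ker J_3\cap\{\lambda\ge0\}$ for even $L$. By (5.4), every limit of points of $\delta^{-1}(\Sigma(S)-\Sigma^*)$ as $\delta\downarrow0$ lies in $\mathcal C$.

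Conversely, for $\Delta\in\mathcal C$ choose $z$ with $\zeta=\delta J_1\Delta$ and $\theta^L=\delta\lambda(\Delta)$. Then $G(z)=-\delta J\Delta+o(\delta)$, so $F(C^*-\operatorname{diag}z+\delta\Delta)=o(\delta)$. The point $x(z,\delta\Delta)$ therefore has covariance matrix $\Sigma^*+\delta\Delta+o(\delta)$.

Suppose now that $\sqrt\nu(M^\nu-\Sigma^*)$ converges to a matrix $\Xi$. By (3.2), the matrices $\sqrt\nu(\Sigma(x^\nu)-\Sigma^*)$ are bounded. By (3.1) and the two preceding paragraphs, each of their cluster points minimizes $\|\Xi-\Delta\|_*$ over $\Delta\in\mathcal C$. They therefore converge to the projection of $\Xi$ on this closed convex cone. By the extended continuous mapping theorem the same holds in distribution, with $\Xi$ the normal limit of $\sqrt\nu(M^\nu-\Sigma^*)$.

The value of $\lambda$ at the projection of $\Xi$ on $\ker J_3$ is centered normal with positive variance. For even $L$, its value at the projection on $\mathcal C$ is the positive part of this variable. By (5.4) this gives the limit of $\sqrt\nu(\theta^\nu)^L$. Finally, $z=\theta v+O(\theta^2+\|\zeta\|)$ for a fixed $v\ne0$, and $\|x-x^*\|=\sqrt2\|z\|+O(\|\Delta\|)$. The stated limits follow.

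Let $L$ be even and let $k_\nu$ be any normalization. Along a subsequence, $k_\nu\nu^{-1/(2L)}$ converges in $[0,\infty]$. If the limit is finite, the limiting law of $k_\nu\|x^\nu-x^*\|$ has an atom at 0. If it is infinite, these variables are not tight. □

**REMARK 5.6.** The models of Proposition 5.5, which include Example 2.3, violate Assumption 4.7 of Dupačová and Wets in only one respect. Near $x^*$ the set $S$ is an analytic manifold with coordinates $(\theta,\zeta,\Delta_{11},\Delta_{12})$, and $\Delta_{22}=G(z)+O(\|\Delta_{11}\|+\|\Delta_{12}\|)$. In these coordinates no constraint is active, which gives their condition (ii). The difference

$$E^\nu f(x)-Ef(x)=\operatorname{tr}\big[\Sigma(x)^{-1}(M^\nu-\Sigma^*)\big]$$

has a gradient that is linear in $M^\nu-\Sigma^*$, with coefficients continuous in $x$. Together with consistency and the stationarity of $x^\nu$ and $x^*$, this gives their conditions (i) and (iii). The function $Ef$ is analytic, and by (3.1),

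$$Ef(x)-Ef(x^*)\asymp\theta^{2L}+\|\zeta\|^2+\|\Delta_{11}\|^2+\|\Delta_{12}\|^2 .$$

Thus the Hessian in their condition (iv) has exactly one zero eigenvalue. In Example 2.3 this single eigenvalue changes the rate from $\nu^{-1/2}$ to $\nu^{-1/2^{m+1}}$.
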